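\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Nelson--Nguyen Conjecture via Conditional Centering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oblivious subspace embedding is a random matrix that, with probability at least $1-\delta$, distorts all squared lengths in a given $d$-dimensional subspace by a factor within $1\pm\eps$. Nelson and Nguyen conjectured that
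\[
 O\!\left(\frac{d+\log(1/\delta)}{\eps^2}\right)\ \text{rows}
 \qquad\text{and}\qquad
 O\!\left(\frac{\log(d/\delta)}{\eps}\right)\ \text{nonzeros per column}
\]
suffice. Heidary, and independently Mai and Rao, proved this in 2026. We give a self-contained proof that takes about two pages. We apply the sketch to vectors that are low-degree polynomials in its own entries, and split each term of the product into a conditional mean and a centered remainder. The remainders add up to a near-isometry and the conditional means add up to a small operator. Both facts follow by expanding a square.
\end{abstract}

\section{Introduction}

A random matrix $\Phi\in\R^{m\times n}$ is called an \emph{$(\eps,\delta,d)$-oblivious subspace embedding} (OSE) if each $d$-dimensional subspace $V\subseteq\R^n$ satisfies
\begin{equation}\label{eq:ose}
 \Pp\Bigl\{(1-\eps)\norm{x}_2^2\le\norm{\Phi x}_2^2\le(1+\eps)\norm{x}_2^2
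 \ \text{ for all }x\in V\Bigr\}\ge1-\delta .
\end{equation}
Algorithms for regression and low-rank approximation use such a matrix to compress their input. The \emph{embedding dimension} $m$ determines the size of the compressed problem. The \emph{column sparsity} $s$, which bounds the number of nonzeros in a column of $\Phi$, determines the cost of compressing.

Nelson and Nguyen~\cite{NN13} conjectured that the embedding dimension of a dense Gaussian matrix can be attained with column sparsity $O(\log(d/\delta)/\eps)$. The conjecture was settled by Heidary~\cite{Hei26} and by Mai and Rao~\cite{MR26}. The purpose of this paper is to give a much shorter proof of their theorem.

\begin{theorem}[Nelson--Nguyen conjecture]\label{thm:main}
Let $n\ge d\ge2$, $0<\eps\le1$ and $0<\delta<1$, and let $k$ be the least even integer with $2^k\ge d/\delta$. There is an $(\eps,\delta,d)$-OSE $\Phi\in\R^{m\times n}$ with exactly $s$ nonzeros in each column, where
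\[
 m\le\frac{73(d+k)}{\eps^2}=O\!\left(\frac{d+\log(1/\delta)}{\eps^2}\right),
 \qquad
 s\le\frac{9k}{\eps}=O\!\left(\frac{\log(d/\delta)}{\eps}\right).
\]
\end{theorem}

As in both earlier proofs, $\Phi$ is SparseStack, a normalized stack of $s$ independent CountSketch matrices. This is the block construction of Kane and Nelson~\cite{KN14}, and one of the OSNAP distributions of~\cite{NN13}.

\paragraph{Technical overview.}
A fixed vector $f$ satisfies $\E\norm{\Phi f}_2^2=\norm{f}_2^2$. We show that $\E\norm{\Phi f}_2^2$ stays close to $\E\norm{f}_2^2$ when $f\in V$ is allowed to depend on $\Phi$, provided that it is a polynomial of degree at most $k$ in the entries. This is enough, because the power method for finding the most distorted direction in $V$ produces only such vectors during its first $k/2$ steps.

The product $\Phi f$ has one term for each nonzero entry of $\Phi$. From each term we subtract its average over the sign and location of that entry. Two centered terms can then be correlated only through the dependence of $f$ on their entries, and the total amount of this dependence is at most $k$. This gives a relative error of $k/s$ in the squared norm, whatever the subspace. The subtracted averages have total relative size at most $\sqrt{(d+k)/m}$. These two errors dictate the two parameters in Theorem~\ref{thm:main}.

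\paragraph{Further related work.}
Sparse OSEs originate with Clarkson and Woodruff~\cite{CW13}, and lower bounds on their parameters appear in~\cite{NN14}. Table~\ref{tab:history} lists some of the steps toward the conjecture. Chenakkod, Derezi\'nski and Dong~\cite{CDD26} came within subpolylogarithmic factors of it. One-sided guarantees were obtained by Tropp~\cite{Tro26} and Beretta et al.~\cite{BBG26} for the smallest singular value, and by Tikhomirov~\cite{Tik26} for the largest.

\begin{table}[H]
\centering
\caption{Some upper bounds for sparse OSEs, with constant factors omitted.}
\label{tab:history}
\smallskip
\small
\begin{tabular}{@{}lll@{}}
\toprule
Result & Embedding dimension & Column sparsity\\
\midrule
CountSketch~\cite{CW13,NN13} & $d^2/(\eps^2\delta)$ & $1$\\
Cohen~\cite{Coh16} & $d\log(d/\delta)/\eps^2$ & $\log(d/\delta)/\eps$\\
Chenakkod et al.~\cite{CDDR24} & $(d+\log(1/\delta))/\eps^2$ & $\log^4(d/\delta)/\eps^6$\\
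Chenakkod et al.~\cite{CDD25} & $(d+\log(1/\delta))/\eps^2$ & $\log^2(d/(\eps\delta))/\eps+\log^3(d/(\eps\delta))$\\
Heidary~\cite{Hei26}; Mai--Rao~\cite{MR26}; this paper & $(d+\log(1/\delta))/\eps^2$ & $\log(d/\delta)/\eps$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Closest work.}
Mai and Rao~\cite{MR26} bound the expected error through sums over Eulerian multigraphs and an enumeration of walks. They then pass to high probability using the Bousquet, polynomial Efron--Stein, matrix Bernstein and contraction inequalities. None of these steps is needed here.

Our argument is closer to that of Heidary~\cite{Hei26}, which is the simplest earlier proof that we know. That proof couples SparseStack to a matrix with independent entries and represents each entry by a $3\times3$ Jacobi matrix. A product of two entries then splits into sixteen terms. These are arranged in three bands and bounded by separate light--light, heavy--heavy and mixed estimates. Two ideas that we use already appear there: trace moments can be bounded through a multiplication operator on low-degree functions, and the dimension and the degree should enter additively. In particular, our Lemma~\ref{lem:averaged} is the counterpart of~\cite[Lemma~4.1]{Hei26}. We prove it by a discrete version of the commutation argument that Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang~\cite{BKNPW26} use for Gaussian matrices. The exchange of two projections in Section~\ref{sec:centered} is familiar from the variance formula for the divergence in Malliavin calculus; see~\cite{DH19} for product spaces.

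What we add is the splitting~\eqref{eq:split} of the sketch itself into two operators, together with the observation that one of them is a near-isometry after scaling (Lemma~\ref{lem:centered}). This removes the coupling, the Jacobi matrices, the bands, and all the heavy and mixed estimates. It also gives smaller constants: $73$ and $9$, against $306456$ and $1356$ in the corresponding bounds of~\cite{Hei26}, which were not optimized.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $[n]=\{1,\dots,n\}$. The Euclidean norm is $\norm{\cdot}_2$ and the operator norm of a matrix is $\norm{\cdot}_{\op}$. Inner products, and norms without a subscript, always include an expectation. That is, for random scalars or vectors $f,g$,
\[
 \ip fg=\E\,f^\top g,\qquad \norm f^2=\E\norm f_2^2=\sum_i\norm{f_i}^2 .
\]
Adjoints and orthogonality of operators on random vectors refer to this inner product. Our probability space is finite, so all these spaces have finite dimension.

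\subsection{SparseStack construction}

Fix positive integers $s,B$ and put $m=sB$. For $\alpha=(\gamma,i)\in[s]\times[n]$, let the \emph{inputs} $X_\alpha=X_{\gamma i}$ be independent and uniform on the signed basis vectors $\{\pm e_1,\dots,\pm e_B\}\subseteq\R^B$. The matrix $S\in\R^{m\times n}$ consists of $s$ \emph{layers} of $B$ rows each, and layer $\gamma$ has columns $X_{\gamma1},\dots,X_{\gamma n}$. Thus the entry $S_{ri}$ in row $r=(\gamma,b)$ is the $b$th coordinate of $X_{\gamma i}$. The SparseStack matrix is
\[
 \Phi=s^{-1/2}S,
\]
and each of its columns has exactly $s$ nonzeros. Every random variable below is a function of the inputs.

\subsection{Averaging and degree}

Let $P_\alpha$ average over $X_\alpha$ with the other inputs held fixed, and let $D_\alpha=I-P_\alpha$. Both act on vectors coordinatewise. All the $P_\alpha$ and $D_\alpha$ are orthogonal projections, and by independence they commute with one another. Moreover, $P_\alpha$ and $D_\alpha$ commute with multiplication by any function that does not depend on $X_\alpha$.

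A random scalar or vector has \emph{degree at most $k$} if it is a sum of functions that each depend on at most $k$ inputs. The degree of a product is at most the sum of the degrees. We use two standard facts, whose short proofs are recalled in Appendix~\ref{app:tools}.

\begin{lemma}[Degree and Bessel bounds]\label{lem:tools}
If $f$ has degree at most $k$, then
\begin{equation}\label{eq:degree}
 \sum_\alpha\norm{D_\alpha f}^2\le k\norm f^2 .
\end{equation}
For every random scalar $\varphi$ and every $\alpha$,
\begin{equation}\label{eq:bessel}
 \norm{P_\alpha(X_\alpha\varphi)}^2\le\frac1B\norm{D_\alpha\varphi}^2 .
\end{equation}
\end{lemma}

\section{Proof overview}\label{sec:overview}

From now on $V\subseteq\R^n$ is a fixed subspace of dimension $d$, and the columns of $U\in\R^{n\times d}$ are an orthonormal basis of it. The event in~\eqref{eq:ose} is $\{\norm E_{\op}\le\eps\}$, where
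\[
 E=U^\top\Phi^\top\Phi U-I_d .
\]
We bound $\E\tr E^k$ using two propositions. Both hold for all $s$ and $B$.

\subsection{Low-degree distortion}

The first says that $\Phi$ nearly preserves the mean square length of a low-degree vector in $V$.

\begin{proposition}[Low-degree distortion]\label{prop:low-degree}
If $f$ takes values in $V$ and has degree at most $k$, then
\[
 \bigl|\norm{\Phi f}^2-\norm f^2\bigr|\le\theta_k\norm f^2,
 \qquad\text{where}\quad
 \theta_k=\frac ks+2\sqrt{1+\frac ks}\,\sqrt{\frac{d+k}m}+\frac{d+k}m .
\]
\end{proposition}

\subsection{From low degree to moments}

The second turns a bound of this kind into a trace moment.

\begin{proposition}[Low degree to moments]\label{prop:moments}
Let $k\ge2$ be even, and let $M$ be a random symmetric $d\times d$ matrix whose entries have degree at most $2$. Suppose that $|\ip x{Mx}|\le\theta\norm x^2$ for every $\R^d$-valued $x$ of degree at most $k$. Then $\E\tr M^k\le d\,\theta^k$.
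\end{proposition}

The entries of $E$ have degree at most $2$. If $x$ has degree at most $k$, then so does $f=Ux$, and we have $\norm f=\norm x$ and $\ip x{Ex}=\norm{\Phi f}^2-\norm f^2$. The two propositions therefore give
\begin{equation}\label{eq:trace}
 \E\tr E^k\le d\,\theta_k^{\,k}\qquad\text{for every even }k\ge2 .
\end{equation}

\subsection{Proof organization}

Section~\ref{sec:low-degree} derives Proposition~\ref{prop:low-degree} from two lemmas, which are established in Sections~\ref{sec:centered} and~\ref{sec:averaged}. Proposition~\ref{prop:moments} is proved in Section~\ref{sec:moments}. In Section~\ref{sec:main} we deduce Theorem~\ref{thm:main} from~\eqref{eq:trace} by Markov's inequality. The appendices give the proof of Lemma~\ref{lem:tools} and two by-products of the argument.

\section{Low-degree distortion}\label{sec:low-degree}

For a random vector $f$ in $\R^n$, the block of $Sf$ in layer $\gamma$ is $\sum_iX_{\gamma i}f_i\in\R^B$. Applying $I=D_{\gamma i}+P_{\gamma i}$ to the $i$th term gives $Sf=Tf+Af$, where $Tf$ and $Af$ have blocks
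\begin{equation}\label{eq:split}
 (Tf)_\gamma=\sum_{i=1}^nD_{\gamma i}(X_{\gamma i}f_i),
 \qquad
 (Af)_\gamma=\sum_{i=1}^nP_{\gamma i}(X_{\gamma i}f_i).
\end{equation}
We call $T$ the \emph{centered part} and $A$ the \emph{averaged part}.

\begin{lemma}[Centered part]\label{lem:centered}
If $f$ takes values in $\R^n$ and has degree at most $k$, then
\[
 \bigl|\norm{Tf}^2-s\norm f^2\bigr|\le k\norm f^2 .
\]
\end{lemma}

\begin{lemma}[Averaged part]\label{lem:averaged}
If $f$ takes values in $V$ and has degree at most $k$, then
\[
 \norm{Af}^2\le\frac{d+k}B\norm f^2 .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:low-degree}]
Assume that $\norm f=1$. By Cauchy--Schwarz and the two lemmas,
\[
 \bigl|\norm{Sf}^2-s\bigr|
 \le\bigl|\norm{Tf}^2-s\bigr|+2\norm{Tf}\norm{Af}+\norm{Af}^2
 \le k+2\sqrt{s+k}\,\sqrt{\frac{d+k}B}+\frac{d+k}B .
\]
Now divide by $s$ and use $m=sB$.
\end{proof}

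\section{Controlling the centered part}\label{sec:centered}

Within a layer, the centered terms are nearly orthogonal and have nearly the same norms as the coordinates of $f$.

\begin{proof}[Proof of Lemma~\ref{lem:centered}]
Fix a layer $\gamma$ and write $X_i,P_i,D_i$ for $X_{\gamma i},P_{\gamma i},D_{\gamma i}$. Put $w_i=D_i(X_if_i)$, so that $(Tf)_\gamma=\sum_iw_i$.

Since $X_i$ is always a unit vector, $\norm{X_if_i}=\norm{f_i}$. Pythagoras and~\eqref{eq:bessel} give
\begin{equation}\label{eq:diag}
 0\le\norm{f_i}^2-\norm{w_i}^2=\norm{P_i(X_if_i)}^2\le\norm{D_if_i}^2 .
\end{equation}
Now let $i\ne j$. As $D_j$ commutes with $D_i$ and with multiplication by $X_i$, we have $D_jw_i=D_i(X_iD_jf_i)$, and hence $\norm{D_jw_i}\le\norm{D_jf_i}$. Since $w_i=D_iw_i$ and $w_j=D_jw_j$, exchanging the two projections yields
\begin{equation}\label{eq:offdiag}
 |\ip{w_i}{w_j}|=|\ip{D_iw_i}{D_jw_j}|=|\ip{D_jw_i}{D_iw_j}|
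 \le\tfrac12\norm{D_jf_i}^2+\tfrac12\norm{D_if_j}^2 .
\end{equation}
Adding~\eqref{eq:diag} over $i$ and~\eqref{eq:offdiag} over ordered pairs $i\neq j$, we obtain
\[
 \bigl|\norm{(Tf)_\gamma}^2-\norm f^2\bigr|
 \le\sum_{i,j}\norm{D_jf_i}^2=\sum_j\norm{D_{\gamma j}f}^2 .
\]
Sum over the $s$ layers and apply~\eqref{eq:degree}.
\end{proof}

\section{Controlling the averaged part}\label{sec:averaged}

This is the only estimate that uses the subspace. It needs two properties of the projection $\Pi=UU^\top$ onto $V$, namely $\tr\Pi=d$ and $0\preceq\Pi\preceq I_n$.

\begin{proof}[Proof of Lemma~\ref{lem:averaged}]
For a row $r=(\gamma,b)$ and a column $i$, consider the following operator on random scalars and its adjoint:
\[
 a_{ri}\varphi=P_{\gamma i}(S_{ri}\varphi),
 \qquad
 a_{ri}^*\varphi=S_{ri}P_{\gamma i}\varphi .
\]
In coordinates, $(Af)_r=\sum_ia_{ri}f_i$ and $(A^*g)_i=\sum_ra_{ri}^*g_r$. If $\varphi$ has degree at most $k$, then~\eqref{eq:bessel} and~\eqref{eq:degree} give
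\begin{equation}\label{eq:number}
 \sum_{r,i}\norm{a_{ri}\varphi}^2=\sum_\alpha\norm{P_\alpha(X_\alpha\varphi)}^2\le\frac kB\norm\varphi^2 .
\end{equation}

\paragraph{Step 1: pass to the adjoint.}
Let $g=Af$. The function $a_{ri}\varphi$ depends only on inputs on which $\varphi$ depends, so $g$ has degree at most $k$. Since $f=\Pi f$,
\[
 \norm g^2=\ip f{\Pi A^*g}\le\norm f\,\norm{\Pi A^*g}.
\]
It therefore suffices to show that $(d+k)\norm g^2/B$ is an upper bound for
\begin{equation}\label{eq:expand}
 \norm{\Pi A^*g}^2=\sum_{r,t}\sum_{i,j}\Pi_{ij}\,\ip{a_{ri}^*g_r}{a_{tj}^*g_t}.
\end{equation}
Here $r,t$ range over rows and $i,j$ over columns. We sort the terms according to whether the entries $S_{ri}$ and $S_{tj}$ belong to the same input.

\paragraph{Step 2: terms with the same input.}
In these terms $i=j$, and $r,t$ lie in one layer $\gamma$. If $r\ne t$, then $S_{ri}S_{ti}=0$ and the term vanishes. For $r=t$, note that $P_{\gamma i}g_r$ is independent of $S_{ri}$ and that $\E S_{ri}^2=1/B$. These terms therefore add up to
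\[
 \frac1B\sum_{r=(\gamma,b)}\sum_i\Pi_{ii}\norm{P_{\gamma i}g_r}^2
 \le\frac{\tr\Pi}B\sum_r\norm{g_r}^2=\frac dB\norm g^2 .
\]

\paragraph{Step 3: terms with different inputs.}
In these terms $a_{ri}^*$ and $a_{tj}$ involve different inputs, so they commute. Hence
\[
 \ip{a_{ri}^*g_r}{a_{tj}^*g_t}=\ip{a_{ri}^*a_{tj}g_r}{g_t}=\ip{a_{tj}g_r}{a_{ri}g_t}.
\]
Fix $r,t$. Let $W=\Pi$ if they lie in different layers, and let $W=\Pi-\diag(\Pi_{11},\dots,\Pi_{nn})$ if they lie in the same layer. Both $\Pi$ and its diagonal part lie between $0$ and $I_n$, so $\norm W_{\op}\le1$ in either case. Thus $y^\top Wz\le\frac12\norm y_2^2+\frac12\norm z_2^2$ for all $y,z\in\R^n$, and the terms belonging to $r,t$ add up to
\[
 \sum_{i,j}W_{ij}\,\ip{a_{ri}g_t}{a_{tj}g_r}
 \le\frac12\sum_i\norm{a_{ri}g_t}^2+\frac12\sum_j\norm{a_{tj}g_r}^2 .
\]
Summing over $r,t$ and applying~\eqref{eq:number} to each $g_t$ bounds the total by
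\[
 \sum_t\sum_{r,i}\norm{a_{ri}g_t}^2\le\frac kB\norm g^2 .
\]
Together with Step~2, this is the required bound on~\eqref{eq:expand}.
\end{proof}

\section{From low degree to moments}\label{sec:moments}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
The $\R^d$-valued random vectors of degree at most $k$ form a finite-dimensional inner product space, on which $(x,y)\mapsto\ip x{My}$ is a symmetric bilinear form. By hypothesis its eigenvalues lie in $[-\theta,\theta]$. Hence $|\ip x{My}|\le\theta\norm x\norm y$ for all $x,y$ in this space.

Let $v\in\R^d$ be a deterministic unit vector. The vector $x_j=M^jv$ has degree at most $2j$, so for $1\le j\le k/2$,
\[
 \norm{x_j}^2=\ip{x_j}{Mx_{j-1}}\le\theta\norm{x_j}\norm{x_{j-1}} .
\]
Thus $\norm{x_j}\le\theta\norm{x_{j-1}}$, and $\E\,v^\top M^kv=\norm{x_{k/2}}^2\le\theta^k$. Summing over an orthonormal basis of $\R^d$ finishes the proof.
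\end{proof}

\section{Proof of the main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $k$ as in the statement, take the SparseStack matrix with
\[
 s=\left\lceil\frac{8k}\eps\right\rceil,
 \qquad
 B=\left\lceil\frac{64(d+k)}{\eps^2s}\right\rceil .
\]
These parameters do not depend on $V$. They satisfy $k/s\le\eps/8$ and $(d+k)/m\le\eps^2/64$, so
\[
 \theta_k\le\frac\eps8+2\sqrt{\frac98}\cdot\frac\eps8+\frac{\eps^2}{64}\le\frac\eps2 .
\]
Since $k$ is even, $\norm E_{\op}^k\le\tr E^k$. Markov's inequality and~\eqref{eq:trace} give
\[
 \Pp\{\norm E_{\op}>\eps\}\le\eps^{-k}\,\E\tr E^k\le d\,2^{-k}\le\delta .
\]
For the size of $\Phi$, we have $s\le9k/\eps$ and $m\le64(d+k)/\eps^2+s\le73(d+k)/\eps^2$. Finally, $k\le\log_2(d/\delta)+2$. As $d\ge2$, this implies $k\le3\log_2(d/\delta)$ and $d+k\le3d+\log_2(1/\delta)$.
\end{proof}

\appendix

\section{Standard probability tools}\label{app:tools}

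\begin{proof}[Proof of Lemma~\ref{lem:tools}]
For~\eqref{eq:degree} we use the Hoeffding--Efron--Stein decomposition~\cite{ES81}. For $J\subseteq[s]\times[n]$, let $Q_J=\prod_{\alpha\in J}D_\alpha\prod_{\alpha\notin J}P_\alpha$. These are mutually orthogonal projections with $\sum_JQ_J=I$ and $\sum_{J\ni\alpha}Q_J=D_\alpha$. If $|J|>k$, a function of at most $k$ inputs is annihilated by $D_\alpha$ for some $\alpha\in J$, so $Q_Jf=0$. Therefore
\[
 \sum_\alpha\norm{D_\alpha f}^2=\sum_J|J|\,\norm{Q_Jf}^2\le k\norm f^2 .
\]

For~\eqref{eq:bessel}, fix all inputs other than $X_\alpha$. Since $X_\alpha$ has mean zero, $P_\alpha(X_\alpha\varphi)=P_\alpha(X_\alpha D_\alpha\varphi)$. The $B$ coordinates of $\sqrt B\,X_\alpha$ are orthonormal functions of $X_\alpha$, so Bessel's inequality gives
\[
 B\,\norm{P_\alpha(X_\alpha D_\alpha\varphi)}_2^2\le P_\alpha\bigl[(D_\alpha\varphi)^2\bigr].
\]
Now average over the other inputs.
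\end{proof}

\section{Two by-products}\label{app:byproducts}

Neither statement below is needed for Theorem~\ref{thm:main}. The first is the usual benefit of a proof by trace moments, as in~\cite{NN13}.

\begin{corollary}[Limited independence]
The matrix of Section~\ref{sec:main} remains an $(\eps,\delta,d)$-OSE if the inputs are uniform but only $2k$-wise independent.
\end{corollary}

\begin{proof}
The function $\tr E^k$ has degree at most $2k$, so its expectation is unchanged.
\end{proof}

The second shows that the argument recovers the constants known for Gaussian matrices once the sparsity is more than logarithmic.

\begin{corollary}[Gaussian edge bounds]
Suppose that $d\to\infty$, $d/m\to y\in(0,1)$ and $s/\log d\to\infty$, with $n$ and $V$ arbitrary. For each fixed $\eta>0$, with probability tending to one, all singular values of $\Phi U$ lie in $[1-\sqrt y-\eta,\ 1+\sqrt y+\eta]$.
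\end{corollary}

\begin{proof}
Choose even $k$ with $k/\log d\to\infty$ and $k/s\to0$. Since $m\ge s$,
\[
 \sigma_\pm:=\sqrt{1\pm k/s}\pm\sqrt{(d+k)/m}\ \longrightarrow\ 1\pm\sqrt y ,
\]
and in particular $\sigma_->0$ for large $d$. Lemmas~\ref{lem:centered} and~\ref{lem:averaged} and the triangle inequality give $\sigma_-\norm x\le\norm{\Phi Ux}\le\sigma_+\norm x$ for every $x$ of degree at most $k$. Hence Proposition~\ref{prop:moments} applies with
\[
 M=U^\top\Phi^\top\Phi U-\frac{\sigma_+^2+\sigma_-^2}2\,I_d,
 \qquad
 \theta=\frac{\sigma_+^2-\sigma_-^2}2 .
\]
For each fixed $\tau>0$, Markov's inequality gives $\Pp\{\norm M_{\op}>(1+\tau)\theta\}\le d(1+\tau)^{-k}\to0$. Outside this event the squared singular values lie in $[\sigma_-^2-\tau\theta,\ \sigma_+^2+\tau\theta]$. Taking $\tau$ small enough in terms of $\eta$ and $y$ proves the claim.
\end{proof}

\end{document}
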